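# Adaptive estimation of multivariate functions uniformly in the dimension using sums of Gaussian tensor-product splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a function in a ball of $C^r([0,1]^d)$, for integer $r$ and the norm $\|f\|_\infty+\sum_{|\alpha|=r}\|D^\alpha f\|_\infty$, with no restriction on the dimension $d$ relative to the sample size $n$. The design, or reference measure, is a product measure whose marginal densities are bounded away from zero and infinity. We determine the minimax rate up to constants that depend on neither $n$ nor $d$. For $d\le n$ it equals $(d\wedge\log n)^{-r}n^{-r/(2r+d)}$, so it stops deteriorating at $d\approx\log n$. We construct a conditionally Gaussian spline prior, independent of $n$ and $r$, whose posterior attains the minimax rate for every $r$ up to the order of the splines. It loses at most a factor $(\log n)^{r/(2r+d)}$, which is bounded for $d\ge\log\log n$. The results cover Gaussian regression, classification, and density estimation with a Lipschitz link.

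**AMS 2000 subject classifications:** Primary 62G20; secondary 62C10, 41A63.

**Keywords and phrases:** Nonparametric Bayes procedure, tensor-product splines, posterior contraction rate, minimax rate, curse of dimensionality.

## 1. Introduction

Nonparametric Bayes procedures for a function of $d$ variables with $r$ derivatives are usually judged against Stone's minimax rate $n^{-r/(2r+d)}$ [22]. The general theory of [7] and [24] has been used to show that many priors attain this rate, or nearly so. Such results typically keep $d$ fixed and let the constants depend on it in an unspecified way. However, $n^{-r/(2r+d)}$ is of order one as soon as $d$ is comparable to $\log n$, which at realistic sample sizes means ten or twenty variables. From there on the constants decide whether anything can be learned.

In this paper we take up this issue for the tensor-product spline priors of De Jonge and Van Zanten [4]. They fix the order $q$ of the splines, give the B-spline coefficients independent Gaussian priors, and put a prior on the number of knots. Smoothness is measured by the norm

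$$\|f\|_{C^r}=\|f\|_\infty+\sum_{|\alpha|=r}\|D^\alpha f\|_\infty,\tag{1.1}$$

and they obtain the rate $(n/\log n)^{-r/(2r+d)}$ for fixed $d$ and all integers $r\le q$. Related results for other spline and series priors are given in [2, 20]. The norm (1.1) does not change when a dummy variable is added, so its balls increase with $d$. We ask how fast the minimax risk grows as a result, and whether a Bayes procedure can keep up with it. The prior of [4] cannot: it is inconsistent once $d$ exceeds a multiple of $\log n$ (Proposition 5.4).

Several lines of work deal with large $d$. Yang and Tokdar [26] and Shen and Ghosal [21] assume that the function depends on few variables or, in [26], that it is a sum of such functions. McDonald [15] studies densities in Nikol'skii classes on $\mathbb R^d$ without such an assumption, but his lower bound requires $n$ to exceed a threshold that grows rapidly with $d$. Dependence on the dimension is a central theme of information-based complexity, see the survey [11]. The closest results there are those of Kühn, Mayer and Ullrich [12], who find the linear widths of periodic Sobolev spaces uniformly in $d$. See [8] for related bounds for Lipschitz functions. Austin [1], building on Friedgut [6], shows that Lipschitz functions for the maximum metric are close in mean to functions of boundedly many variables. None of these results gives the minimax risk for (1.1), or a posterior that attains it.

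Our first result is that, for all $n\ge3$ and $d\ge1$, the minimax rate over a ball of (1.1) is

$$(d\wedge\log n)^{-r}\,n^{-\frac r{2r+d}}+\min\Big\{1,\Big(\frac{\log_+(d/n)}{n}\Big)^{1/4}\Big\},\tag{1.2}$$

up to constants that are free of $n$ and $d$. Here the covariates are independent, with densities bounded away from zero and infinity, and the loss is the Hellinger distance. The rate worsens until $d\approx\log n$. It then stays at $(\log n)^{-r}$ until $\log d$ is nearly of order $n$. In particular, accuracy $\varepsilon$ is attainable with $\exp(C\varepsilon^{-1/r})+C\varepsilon^{-4}\log d$ observations, without a separate sparsity assumption.

Secondly, we show that one prior attains (1.2) for all integers $r\le q$, up to the factor $(\log n)^{r/(2r+d)}$. For fixed $d$ this is the factor in [4], and for $d\ge\log\log n$ it is bounded. The prior is a sum of a random number of independent Gaussian tensor-product splines, each acting on its own random set of variables. Sums of this type, with the sets fixed in advance, were used by Stone [23]. As a complement we show that the same prior remains optimal, up to the same factor, if the sum in (1.1) is replaced by a maximum or, for the uniform design, by a pointwise Euclidean norm.

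The arguments of [4] cannot give these results by tracking constants, because they rest on the uniform norm, in which the ball is too large (Section 5.3). Two other ingredients are needed. For the upper bound we prove an entropy inequality for random sets. It implies that $e^{Cs}$ B-splines, chosen depending on the function, approximate it within $Cs^{-r}$ in $L^2$ in every dimension. For the lower bound, the usual products of bump functions lose a factor exponential in $d$. We replace them by a smooth random partition of unity built from normalized stable weights [10]. This device is a smooth relative of the random partitions in [9, 16].

As in [4], we only treat integer smoothness. In density estimation we use a link function of at most linear growth instead of the exponential. We make no claim that the posterior can be computed in polynomial time.

Section 2 collects the facts about splines that we need, and Section 3 contains the approximation theory. The prior is defined in Section 4. In Section 5 we state and prove the contraction and minimax theorems.

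## 2. Preliminaries on splines

We fix integers $q\ge2$ and $1\le r\le q$, and numbers $L>0$ and $b\ge1$. Throughout, $\nu=\nu_1\otimes\cdots\otimes\nu_d$ is a probability measure on $[0,1]^d$ such that every $\nu_i$ has a Lebesgue density with values in $[1/b,b]$. Norms $\|\cdot\|_p$ and inner products refer to $\nu$.

Positive constants $C,c,C_1,\dots$ depend only on $q,L,b$ and on the parameters $\gamma,\sigma,\Psi$ introduced below. **They never depend on $n$ or $d$.** For $k\in\mathbb N_0^d$ we write $|k|=\sum k_i$ and $\operatorname{supp}k=\{i:k_i>0\}$.

### 2.1. Splines on the unit interval

In this subsection $d=1$. Let $P_\ell$ be the polynomials of degree less than $\ell$. For $m\ge1$, let $S_m$ be the space of splines of order $q$ with simple knots at $1/m,\dots,(m-1)/m$. Its B-spline basis $B_1^m,\dots,B^m_{m+q-1}$, with $q$-fold knots at the endpoints, is a nonnegative partition of unity. We let $S_0$ be the constants, with the function $1$ as its only B-spline.

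We use the classical approximation and stability bounds, see [19, Chapters 3, 4 and 6] or [5]. For $1\le\ell\le q$, $m\ge1$ and $g$ in the Sobolev space $H^\ell[0,1]$,

$$\operatorname{dist}_2(g,P_\ell)\le C\|g^{(\ell)}\|_2,\qquad \operatorname{dist}_2(g,S_m)\le Cm^{-\ell}\|g^{(\ell)}\|_2,\tag{2.1}$$

and for all real $\theta_j$,

$$\sum_j\theta_j^2\le Cm\Big\|\sum_j\theta_jB_j^m\Big\|_2^2.\tag{2.2}$$

The spaces $P_1\subset\dots\subset P_q=S_1\subset S_2\subset S_4\subset\cdots$ are nested and have a dense union. So there is an orthonormal basis $e_0=1,e_1,e_2,\dots$ of $L^2(\nu)$ such that each of them is spanned by an initial segment.

**Lemma 2.1.** *Let $1\le\ell\le q$ and $g\in H^\ell[0,1]$. Then for $t\ge\ell$,*

$$\sum_{k\ge t}\langle g,e_k\rangle^2\le Ct^{-2\ell}\|g^{(\ell)}\|_2^2.\tag{2.3}$$

*If $\ell<q$, then also*

$$\sum_k\binom k\ell^2\langle g,e_k\rangle^2\le C\|g^{(\ell)}\|_2^2.\tag{2.4}$$

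*Proof.* For $t<q$, (2.3) follows from the first bound in (2.1). For $t\ge q$, use the second bound with the largest power of two $m$ such that $m+q-1\le t$.

Neither side of (2.4) changes if an element of $P_\ell$ is subtracted from $g$. We may therefore assume that $g$ extends to $\mathbb R$ with $H^\ell(\mathbb R)$-norm at most $C\|g^{(\ell)}\|_2$. Split the Fourier transform of the extension at frequency $t\ge q$, and apply (2.3) with $\ell=q$ to the low-frequency part. This gives

$$\sum_{k\ge t}\langle g,e_k\rangle^2\le C\int|\hat g(\xi)|^2\min(1,|\xi/t|^{2q})\,d\xi .$$

Multiply by $t^{2\ell}$ and sum over $t=q2^j$, $j\ge0$. Since $0<\ell<q$, the result is at most $C\int|\xi|^{2\ell}|\hat g|^2$. This bounds the terms $k\ge q$ in (2.4). The others contribute at most $C\|g\|_2^2$. □

### 2.2. Sums of tensor-product splines

For $m\in\mathbb N_0^d$, let $\mathcal S_m=S_{m_1}\otimes\cdots\otimes S_{m_d}$. Its elements depend only on the variables in $\operatorname{supp}m$. It has a basis of

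$$J(m)=\prod_{i\in\operatorname{supp}m}(m_i+q-1)$$

tensor-product B-splines $B_j^m$, which again form a nonnegative partition of unity.

A *model* is a nonempty finite set $M\subset\mathbb N_0^d$. Its function space, number of coefficients and number of variables are

$$\mathcal S_M=\sum_{m\in M}\mathcal S_m,\qquad J(M)=\sum_{m\in M}J(m),\qquad u(M)=\Big|\bigcup_{m\in M}\operatorname{supp}m\Big|.$$

Since $J(m)\ge2^{|\operatorname{supp}m|}\ge|\operatorname{supp}m|+1$, we have $u(M)<J(M)$. For $g\in\mathcal S_M$, let $\|g\|_M$ be the smallest Euclidean norm of a vector $\theta\in\mathbb R^{J(M)}$ such that $g=\sum_{m\in M}\sum_j\theta_{m,j}B_j^m$. Every such representation satisfies

$$\|g\|_\infty\le J(M)\max|\theta_{m,j}|.\tag{2.5}$$

Let $e_k$, $k\in\mathbb N_0^d$, be the tensor products of the orthonormal bases belonging to $\nu_1,\dots,\nu_d$. The next lemma converts a truncated orthogonal expansion into a sum of tensor-product splines.

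**Lemma 2.2.** *Let $\mathcal A$ be a family of subsets of $\{1,\dots,d\}$ that contains $\emptyset$, and put $\Lambda(s)=\{k:|k|\le s,\ \operatorname{supp}k\in\mathcal A\}$. For every integer $s\ge1$ there is a model $M$, using only variables in $\bigcup\mathcal A$, with the following property. Every $g$ in the span of $\{e_k:k\in\Lambda(s)\}$ lies in $\mathcal S_M$, and*

$$J(M)\le C^{s\wedge d}|\Lambda(qs)|,\qquad\|g\|_M^2\le C^{s\wedge d}|\Lambda(qs)|\,\|g\|_2^2 .$$

*Proof.* In one variable, let $m(k)$ be the least $m\in\{0,1,2,4,\dots\}$ with $e_k\in S_m$. The blocks $I_m=\{k:m(k)=m\}$ are $I_0=\{0\}$, $I_1=\{1,\dots,q-1\}$, and $I_m=\{m/2+q-1,\dots,m+q-2\}$ for $m\ge2$. Hence $\dim S_m\le(q+1)|I_m|$, and $k'\le qk$ whenever $k$ and $k'$ lie in the same block.

In $d$ variables define $m(k)$ and $I_m$ coordinatewise, and let $M=\{m(k):k\in\Lambda(s)\}$. The blocks $I_m$, $m\in M$, are disjoint subsets of $\Lambda(qs)$. Moreover $|\operatorname{supp}m|\le s\wedge d$, so $J(m)\le(q+1)^{s\wedge d}|I_m|$. This proves the first bound.

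Write $g=\sum_{m\in M}g_m$, where $g_m\in\mathcal S_m$ is the part of the expansion with indices in $I_m$. The Gram matrix of the $B_j^m$ is a Kronecker product. So by (2.2) the coefficients of $g_m$ have squared norm at most $C^{s\wedge d}J(m)\|g_m\|_2^2$. Now sum over $m$ and use orthogonality. □

### 2.3. The coefficients of a smooth function

Given $f\in L^2(\nu)$, we define a measure on $\mathbb N_0^d$ by

$$\mu(E)=\sum_{k\in E}\langle f,e_k\rangle^2 .$$

Thus $\mu(E)$ is the squared error made by dropping the terms in $E$. We write $\binom k\alpha=\prod_i\binom{k_i}{\alpha_i}$.

**Lemma 2.3.** *If $f\in C^r([0,1]^d)$, $1\le|\alpha|\le r$ and $t\ge1$, then*

$$\mu\Big(k:\binom k\alpha\ge t\Big)\le Ct^{-2}\|D^\alpha f\|_2^2 .$$

*Proof.* Suppose first that all $\alpha_i<q$. Apply (2.4) successively in the at most $q$ variables with $\alpha_i>0$, and Parseval's identity in the others. This gives $\int\binom k\alpha^2d\mu\le C\|D^\alpha f\|_2^2$, and Markov's inequality applies.

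Otherwise $\alpha$ has a single nonzero entry $\alpha_i=q$. Then $\binom k\alpha\ge t$ forces $k_i\ge q\vee t^{1/q}$, and we apply (2.3) in the variable $x_i$. □

## 3. Approximation properties in arbitrary dimension

We discard three kinds of terms from the expansion of $f\in C^r([0,1]^d)$: those of high total degree, those belonging to weak interactions, and those involving weak variables.

### 3.1. Terms of high degree

**Lemma 3.1.** *For $p\in\{1,2\}$ and integers $s\ge r$,*

$$\mu(|k|>s)^{1/2}\le Cs^{-r/p}\Big(\sum_{|\alpha|=r}\|D^\alpha f\|_2^p\Big)^{1/p}.$$

*Proof.* Put $\delta^2=\mu(|k|>s)$ and $a_\alpha=\|D^\alpha f\|_2$. Vandermonde's identity states that $\sum_{|\alpha|=r}\binom k\alpha=\binom{|k|}r$. We integrate it over $\{|k|>s\}$. As $\binom k\alpha$ is an integer, Lemma 2.3 gives

$$\binom sr\delta^2\le\sum_{|\alpha|=r}\sum_{t=1}^\infty\min(\delta^2,Ca_\alpha^2t^{-2})\le C\sum_{|\alpha|=r}\min(a_\alpha\delta,a_\alpha^2).$$

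The two terms in the minimum yield the cases $p=1$ and $p=2$. □

### 3.2. Weak interactions

When $d$ is large there are far more than $e^{Cs}$ indices with $|k|\le s$. The following inequality shows that few of their supports matter.

**Lemma 3.2.** *Let $S$ be a random subset of a finite set, with $|S|\ge r$ almost surely. Suppose that $\mathbb P(S=A)\le e^{-H}$ for every set $A$, where $H>0$. Then*

$$\Sigma_r(S):=\sum_{|T|=r}\mathbb P(T\subset S)^{1/2}\ge c_rH^r,$$

*where $c_r>0$ depends only on $r$.*

*Proof.* Note first that $\Sigma_r(S)\ge\mathbb E\binom{|S|}r\ge1$. We use induction on $r$, the case $r=0$ being trivial.

Let $p_i=\mathbb P(i\in S)$, and ignore the $i$ with $p_i=0$. The Shannon entropy of $S$ is at least $H$. It is also at most the sum of the entropies of the indicators $1\{i\in S\}$. Therefore

$$H\le\sum_ip_i\log(e/p_i)\le2\sum_ip_i^{3/4}.\tag{3.1}$$

Let $S_i$ have the conditional law of $S\setminus\{i\}$ given $i\in S$. Counting each $T$ once for each of its elements, we find

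$$r\,\Sigma_r(S)=\sum_ip_i^{1/2}\,\Sigma_{r-1}(S_i).$$

If $p_i\ge e^{-H/2}$, the atoms of $S_i$ have probability at most $e^{-H/2}$, so $\Sigma_{r-1}(S_i)\ge c_{r-1}(H/2)^{r-1}$. If $p_i<e^{-H/2}$, then $p_i^{1/2}\ge e^{H/8}p_i^{3/4}$, while $\Sigma_{r-1}(S_i)\ge1$. In both cases the $i$th term is at least $c'_rH^{r-1}p_i^{3/4}$. Now apply (3.1). □

**Lemma 3.3.** *Let $\|f\|_{C^r}\le L$ and $s\ge1$. There is a family $\mathcal A_0$ of at most $L^2e^{2s}$ sets such that*

$$\mu\big(|\operatorname{supp}k|\ge r,\ \operatorname{supp}k\notin\mathcal A_0\big)\le Cs^{-2r}.$$

*Proof.* Let $\mathcal A_0=\{A:\mu(\operatorname{supp}k=A)>e^{-2s}\}$. The total mass of $\mu$ is at most $L^2$, which bounds $|\mathcal A_0|$. Let $E$ be the set of indices in the assertion and put $\delta^2=\mu(E)$. If $\delta^2\le e^{-s}$ we are done.

Otherwise draw $k$ from $\mu(\cdot\cap E)/\delta^2$ and let $S=\operatorname{supp}k$. Then Lemma 3.2 applies with $H=s$. If $\alpha$ is the indicator vector of $T$, then $T\subset\operatorname{supp}k$ means that $\binom k\alpha\ge1$. So by Lemma 2.3,

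$$c_rs^r\le\delta^{-1}\sum_{|T|=r}\mu(T\subset\operatorname{supp}k)^{1/2}\le C\delta^{-1}\sum_{|\alpha|=r}\|D^\alpha f\|_2\le CL/\delta .\qquad\square$$

### 3.3. Weak variables

The derivatives of order $r$ say nothing about the polynomial part of $f$. Here the bound on $\|f\|_\infty$ is needed.

**Lemma 3.4.** *Let $\|f\|_{C^r}\le L$. For every integer $u\ge1$ there is a set $U$ of at most $u$ variables such that $\mu(\operatorname{supp}k\not\subset U)\le C/u$.*

*Proof.* It suffices to show that

$$\sum_i\|\partial_if\|_2\le C.\tag{3.2}$$

Indeed, let $U$ consist of the $u\wedge d$ variables with the largest $\|\partial_if\|_2$. Then $\sum_{i\notin U}\|\partial_if\|_2^2\le C/u$, and $\mu(k_i\ge1)\le C\|\partial_if\|_2^2$ by Lemma 2.3.

Let $P$ be the Taylor polynomial of $f$ of degree $r-1$ at the origin. Taylor's formula, applied to $f$ and to $\partial_if$, gives $\|P\|_\infty\le L$ and

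$$\sum_i\|\partial_i(f-P)\|_\infty\le\sum_i\sum_{|\alpha|=r,\ \alpha_i\ge1}\|D^\alpha f\|_\infty\le rL .$$

For $x,y$ in the cube, Markov's inequality for polynomials on the segment $[x,y]$ gives $|\nabla P(x)\cdot(y-x)|\le2r^2L$. Apply this to two opposite vertices $y,y'$ such that $y-y'$ has the signs of $\nabla P(x)$. We get $\sum_i|\partial_iP(x)|\le4r^2L$, and hence $\sum_i\|\partial_iP\|_1\le C$.

To obtain (3.2) it remains to show that $\|Q\|_2\le C\|Q\|_1$ for polynomials $Q$ of total degree $D<q$. We follow the usual proof of Bonami's inequality [3]. Write $Q=Q_0+R$ with $R=\sum_{j=1}^De_j(x_d)Q_j$, where the $Q_j$ do not involve $x_d$, and $\deg Q_j\le D-1$ for $j\ge1$. Since $\int Q_0^3R\,d\nu=0$,

$$\|Q\|_4^4\le\int(Q_0^4+8Q_0^2R^2+3R^4)\,d\nu\le\big(\|Q_0\|_4^2+4\|R\|_4^2\big)^2 .$$

The polynomials $e_1,\dots,e_{q-1}$ are bounded by a constant, so $4\|R\|_4^2\le C_0\sum_{j\ge1}\|Q_j\|_4^2$ for some $C_0\ge1$. Induction on the number of variables now gives $\|Q\|_4^2\le C_0^D\|Q\|_2^2$. We conclude with Hölder's inequality $\|Q\|_2^3\le\|Q\|_1\|Q\|_4^2$. □

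### 3.4. The approximating spline

**Theorem 3.5.** *Let $f\in C^r([0,1]^d)$ with $\|f\|_\infty\le L$, and let $s\ge r$ be an integer.*

*(i) There are a model $M$ and $g\in\mathcal S_M$ such that, for $p=1,2$,*

$$J(M)+\|g\|_M^2\le C_1^{s\wedge d}\binom{qs+d}d,\qquad\|f-g\|_2\le Cs^{-r/p}\Big(\sum_{|\alpha|=r}\|D^\alpha f\|_2^p\Big)^{1/p}.$$

*(ii) If $\|f\|_{C^r}\le L$, then for every integer $u\ge1$ there are a model $M$ and $g\in\mathcal S_M$ such that*

$$u(M)\le u,\qquad J(M)+\|g\|_M^2\le e^{C_1s}u^r,\qquad\|f-g\|_2\le C(s^{-r}+u^{-1/2}).$$

*Proof.* In both cases $g$ is the projection of $f$ on the span of $\{e_k:k\in\Lambda(s)\}$, and $M$ comes from Lemma 2.2. For (i), let $\mathcal A$ consist of all sets and use Lemma 3.1.

For (ii), take $\mathcal A_0$ and $U$ from Lemmas 3.3 and 3.4. Let $\mathcal A$ consist of the subsets of $U$ that belong to $\mathcal A_0$ or have fewer than $r$ elements. Every index outside $\Lambda(s)$ is covered by one of Lemmas 3.1, 3.3 and 3.4, which gives the error bound. Furthermore $|\mathcal A|\le L^2e^{2s}+ru^r$, and each set $A$ is the support of $\binom{qs}{|A|}\le2^{qs}$ indices with $|k|\le qs$. This bounds $|\Lambda(qs)|$. □

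## 4. Sums of Gaussian random splines

For a model $M$ and independent standard normal variables $Z_{m,j}$, define

$$W^M=\sum_{m\in M}\sum_{j=1}^{J(m)}Z_{m,j}B_j^m .$$

The process studied in [4] is the case in which $M$ consists of one vector with equal entries. We fix $\gamma\ge2q+7$ and give the models the probabilities

$$\pi(M)\propto d^{-2u(M)}J(M)^{-\gamma J(M)}.\tag{4.1}$$

Our prior $\Pi$ first draws $M$ from $\pi$ and then draws a sample path of $W^M$. It does not depend on $n$, $r$, $L$ or $\nu$.

To see that (4.1) can be normalized, we count the models with $J(M)=J$ and $u(M)=u$. There are at most $d^u$ choices for the variables. Given these, list for every $m\in M$ the pairs $(i,m_i)$ with $m_i>0$, followed by a separator. This is a word of length at most $J$ in at most $uJ+1\le J^2$ symbols. Hence

$$\#\{M:J(M)=J,\ u(M)=u\}\le d^u(2J^2)^J.\tag{4.2}$$

As $u<J$, the sum of the weights in (4.1) is bounded by a constant. It is at least $1$, the weight of the model $\{0\}$.

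### 4.1. Small ball probabilities

**Lemma 4.1.** *Let $n\ge3$, let $M$ be a model with $J=J(M)$, and let $g\in\mathcal S_M$. Then*

$$-\log\Pi\big(w:\|w-g\|_\infty\le1/n\big)\le C\big(\|g\|_M^2+J\log(nJ)+u(M)\log d\big).$$

*Proof.* Let $\theta$ be a coefficient vector of $g$ of minimal norm, and put $\delta=1/(nJ)$. By (2.5) and the symmetry of the normal density,

$$\mathbb P(\|W^M-g\|_\infty\le1/n)\ge\prod_{m,j}\mathbb P(|Z_{m,j}-\theta_{m,j}|\le\delta)\ge e^{-|\theta|^2/2}(\delta/2)^J .$$

Multiply by $\pi(M)$. □

### 4.2. The complexity of the prior

In the next lemma we view $\Pi$ as a distribution on pairs consisting of a model and a coefficient vector.

**Lemma 4.2.** *For $n\ge3$ there is a countable partition $(A_j)$ of these pairs such that the functions in each $A_j$ are within uniform distance $1/n$ of each other, and*

$$\log\sum_j\Pi(A_j)^{1/2}\le Cn^{1/(2q+1)}.$$

*Proof.* For a model with $J$ coefficients, cut $\mathbb R^J$ into cubes of side $\delta=1/(nJ)$. By (2.5) these have the required diameter. For standard normal $Z$ we have $\sum_{l\in\mathbb Z}\mathbb P(l\delta\le Z<(l+1)\delta)^{1/2}\le C\delta^{-1/2}$. So (4.1) and (4.2) give

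$$\sum_j\Pi(A_j)^{1/2}\le\sum_{J\ge1}J(2J^2)^JJ^{-\gamma J/2}(CnJ)^{J/2}\le\sum_{J\ge1}\Big(\frac{C'n}{J^{2q+2}}\Big)^{J/2}.$$

Put $J_n=(4C'n)^{1/(2q+2)}$. The terms with $J\ge J_n$ are at most $2^{-J}$, and the others are at most $(C'n)^{J_n/2}$. The logarithm of the sum is therefore at most $Cn^{1/(2q+2)}\log n$. □

## 5. Posterior contraction results

### 5.1. Statistical settings

We observe a sample of size $n$ from $P_{w_0}$. For a continuous function $w$ on the cube, $P_w$ is one of the following.

- *Regression.* $P_w$ is the law of $(X,Y)$, where $X\sim\nu$ and $Y\mid X\sim N(w(X),\sigma^2)$, with $\sigma$ known.
- *Classification.* Here $X\sim\nu$, and $Y\in\{0,1\}$ has conditional log-odds $w(X)$.
- *Density estimation.* $P_w$ has $\nu$-density $\Psi(w)/z(w)$, where $z(w)=\int\Psi(w)\,d\nu$ and $\nu$ is known. The link $\Psi$ is positive and continuously differentiable, with $0<\Psi'\le C\min(1,\Psi)$.

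Examples of links are $\log(1+e^t)$, and the exponential function continued linearly beyond a fixed point.

Let $h$ be the Hellinger distance, so that $h^2=\int(\sqrt p-\sqrt{p'})^2$, and let KL be the Kullback–Leibler divergence. Put $z=0$ in the first two settings. We only use the following three facts:

$$h(P_v,P_w)\le C\|v-w\|_\infty,\tag{5.1}$$

$$\mathrm{KL}(P_v,P_w)\le C\|v-w\|_2^2\qquad\text{if }\|v\|_\infty\le L,\tag{5.2}$$

$$h(P_v,P_w)\ge c\|v-w\|_2-C|z(v)-z(w)|\qquad\text{if }\|v\|_\infty,\|w\|_\infty\le L.\tag{5.3}$$

In the first two settings KL is at most $\|v-w\|_2^2/(2\sigma^2)$ and $\|v-w\|_2^2/8$, respectively, which gives (5.1) and (5.2). Inequality (5.3) follows by integrating the corresponding pointwise bound for normal or Bernoulli laws.

For densities, (5.1) holds because $\log\Psi$ is Lipschitz. Inequality (5.3) holds because $\Psi$ and $\Psi'$ are bounded away from zero and infinity on $[-L,L]$. For (5.2), put $y=\log(\Psi(w)/\Psi(v))$. Then

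$$\mathrm{KL}(P_v,P_w)=\log P_ve^y-P_vy\le P_v(e^y-1-y)\le P_v\max\{y^2,(e^y-1)^2\}.$$

Both $|y|$ and $|e^y-1|$ are at most $C|v-w|$, and $P_v\le C\nu$.

### 5.2. Adaptation uniformly in the dimension

Write $\Pi_n$ for the posterior corresponding to the prior of Section 4. The following general theorem holds in each of the three settings.

**Theorem 5.1.** *For all $d\ge1$, $n\ge3$ and continuous $w_0$ with $\|w_0\|_\infty\le L$,*

$$\mathbb E_{w_0}\!\int h^2(P_w,P_{w_0})\,d\Pi_n(w)\le C\inf_{M,\ g\in\mathcal S_M}\Big\{\|g-w_0\|_2^2+\frac{\|g\|_M^2+J(M)\log(nJ(M))+u(M)\log d}n\Big\}+Cn^{-\frac{2q}{2q+1}}.$$

We apply it to the balls $\mathcal F_p^r=\{f\in C^r([0,1]^d):\|f\|_\infty+|f|_{r,p}\le L\}$, where

$$|f|_{r,1}=\sum_{|\alpha|=r}\|D^\alpha f\|_\infty,\qquad|f|_{r,2}=\Big\|\Big(\sum_{|\alpha|=r}|D^\alpha f|^2\Big)^{1/2}\Big\|_\infty,\qquad|f|_{r,\infty}=\max_{|\alpha|=r}\|D^\alpha f\|_\infty .$$

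Our main interest is in $\mathcal F_1^r$, the ball of the norm (1.1). Let $\rho_1$ be the rate (1.2), and put

$$\rho_2=\min\Big\{1,\Big(\frac{\log(e+d/\log n)}{d\wedge\log n}\Big)^{r/2}\Big\}\,n^{-\frac r{2r+d}},\qquad\rho_\infty=n^{-\frac r{2r+d}} .$$

**Theorem 5.2.** *In each of the three settings, for all $d\ge1$, $n\ge3$, integers $1\le r\le q$ and $p\in\{1,2,\infty\}$,*

$$\sup_{w_0\in\mathcal F_p^r}\mathbb E_{w_0}\!\int h^2(P_w,P_{w_0})\,d\Pi_n(w)\le C(\log n)^{\frac{2r}{2r+d}}\rho_p^2 .$$

**Theorem 5.3.** *In each of the three settings, let $d,n,r,p$ be as in Theorem 5.2. If $p=2$, assume for the lower bound that $\nu$ is uniform. Then*

$$c\rho_p^2\le\inf_{\hat P}\sup_{w_0\in\mathcal F_p^r}\mathbb E_{w_0}h^2(\hat P,P_{w_0})\le C\rho_p^2,$$

*where the infimum is over all estimators.*

Since $q$ is arbitrary, Theorem 5.3 covers every integer $r$. For $d\ge\log\log n$, the two theorems show that the posterior is adaptive and minimax up to a constant. The three norms are equivalent for fixed $d$, but they lead to very different conclusions when $d$ grows. Uniformly consistent estimation is possible exactly when $\log d=o(n)$ for $p=1$, when $\log d=o(\log n)$ for $p=2$, and when $d=o(\log n)$ for $p=\infty$.

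In regression and classification, $h(P_w,P_{w_0})$ dominates a multiple of the $L^2(\nu)$-distance between $w_0$ and the truncation of $w$ at $\pm L$. The families used for the lower bounds are separated in $L^2(\nu)$. So in these settings $\rho_p$ is also the minimax rate for $L^2(\nu)$-loss.

### 5.3. Comparison with a single tensor product

**Proposition 5.4.** *Let the prior be any mixture over $m\ge1$ of the laws of $W^{\{(m,\dots,m)\}}$, as in [4]. If $d\ge C\log n$ for a sufficiently large $C$, then for every $\delta>0$ the expected posterior mass of $\{\|w\|_2>\delta\}$ tends to zero, uniformly over $\|w_0\|_\infty\le L$.*

The proof is given in Section 5.4. Thus this posterior converges to the zero function whatever the truth is.

Combining one tensor product with variable selection does not provide the approximation of Theorem 3.5 either. A space $\mathcal S_m$ with $J(m)\le n$ involves at most $\log_2n$ variables. Its distance to the average of $2\lceil\log_2n\rceil$ coordinates is therefore at least $c(\log n)^{-1/2}$, although this average has norm (1.1) at most 2 for every $r$.

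Finally, no prior can satisfy the uniform-norm prior mass condition of [4] on all of $\mathcal F_1^r$ when $d\ge C\log n$. To see this, choose $e^{cd}$ vertices $v$ of the cube at mutual Euclidean distance at least $\sqrt d/2$. Let $\chi$ be smooth, with $\chi(0)=1$ and support in $(-1/16,1/16)$. The functions $\chi(|x-v|^2/d)$ have disjoint supports, and their derivatives $D^\alpha$, $|\alpha|=r$, are bounded by $Cd^{-|\operatorname{supp}\alpha|}$. So a fixed multiple of each of their signed sums lies in $\mathcal F_1^r$. This gives $2^{\exp(cd)}$ functions at mutual uniform distance at least $c$. A design concentrated on these vertices also shows that some assumption on $\nu$ is necessary.

### 5.4. Proof of the general Theorem 5.1

We use a variant of the inequalities of Walker [25] and Zhang [27].

**Lemma 5.5.** *Let $\Pi$ be any prior, $(A_j)$ a countable partition into sets of Hellinger diameter at most $\eta$, and $B$ a set on which $\mathrm{KL}(P_{w_0},P_w)\le\varepsilon^2$. Then*

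$$\mathbb E_{w_0}\!\int h^2(P_w,P_{w_0})\,d\Pi_n(w)\le2\eta^2+2\varepsilon^2+\frac4n\log\sum_j\Pi(A_j)^{1/2}-\frac2n\log\Pi(B).$$

*Proof.* Let $R_n(w)$ be the likelihood ratio of $w$ to $w_0$. Put

$$D=\int R_n\,d\Pi,\qquad T=\int e^{nh^2(P_w,P_{w_0})/2}R_n(w)\,d\Pi(w).$$

By Jensen's inequality, $\frac n2\int h^2\,d\Pi_n\le\log T-\log D$. Restricting $D$ to $B$ and applying Jensen's inequality again, we get

$$-\mathbb E_{w_0}\log D\le n\varepsilon^2-\log\Pi(B).\tag{5.4}$$

Let $h_j=\sup_{A_j}h(P_w,P_{w_0})$ and $I_j=\int_{A_j}R_n\,d\Pi$. Hellinger balls are convex, so every mixture of laws from $A_j$ is at distance at least $(h_j-\eta)_+$ from $P_{w_0}$. Now $I_j/\Pi(A_j)$ is a product of $n$ successive predictive likelihood ratios, and each predictive law is such a mixture. Conditioning on the past, one observation at a time, gives

$$\mathbb E_{w_0}I_j^{1/2}\le\Pi(A_j)^{1/2}e^{-n(h_j-\eta)_+^2/2}\le\Pi(A_j)^{1/2}e^{-nh_j^2/4+n\eta^2/2}.$$

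Since $T^{1/2}\le\sum_je^{nh_j^2/4}I_j^{1/2}$, it follows that

$$\mathbb E_{w_0}\log T\le2\log\mathbb E_{w_0}T^{1/2}\le n\eta^2+2\log\sum_j\Pi(A_j)^{1/2}.\qquad\square$$

To prove Theorem 5.1, take the partition of Lemma 4.2. By (5.1) we may take $\eta=C/n$. Let $B=\{w:\|w-g\|_\infty\le1/n\}$. By (5.2) we may take $\varepsilon^2=C(\|g-w_0\|_2^2+n^{-2})$, and Lemma 4.1 bounds $\Pi(B)$. □

*Proof of Proposition 5.4.* In one variable, $\sum_j(B_j^m)^2<1$ in the interior of every knot interval. Up to scaling only finitely many configurations of B-splines occur on such an interval. Hence $\int\sum_j(B_j^m)^2\,d\nu_i\le\tau<1$ for all $m\ge1$ and all $i$.

Every component of the prior thus has $\mathbb E\|W\|_2^2\le\tau^d\le n^{-2}$. Being centered Gaussian, it satisfies $\mathbb E\exp(n^2\|W\|_2^2/4)\le\sqrt2$. So the prior mass of $\{\|w\|_2>\delta\}$ is at most $2e^{-n^2\delta^2/4}$.

By (5.4) with $B=\{\|w\|_2\le1\}$, and because $\mathbb E_{w_0}D=1$, we have $\mathbb E_{w_0}(\log D)_-\le Cn$. Splitting according to whether $D<e^{-n^{3/2}}$, we bound the expected posterior mass by $Cn^{-1/2}+2\exp(n^{3/2}-n^2\delta^2/4)$. □

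### 5.5. Proof of the upper bounds

All three rates are at least $(d\wedge\log n)^{-r}n^{-r/(2r+d)}$, which is at least $cn^{-q/(2q+1)}$. So the last term in Theorem 5.1 can be ignored. Since $h^2\le2$, we may also assume that $n$ exceeds a constant. The constant $c_0\le1$ that separates the two cases below is chosen in the first of them.

#### 5.5.1. The case $d\le c_0\log n$

There are at most $d^r$ multi-indices of order $r$. Hence every $w_0\in\mathcal F_p^r$ satisfies $\sum_{|\alpha|=r}\|D^\alpha w_0\|_2\le Ld^{r-r/p}$. Theorem 3.5(i), with $s=dK$ for an integer $K\ge r$, gives

$$J(M)+\|g\|_M^2\le(C_2K)^d,\qquad\|g-w_0\|_2\le Cd^{-r/p}K^{-r}.$$

For $n'\in\{n/\log n,\ n\}$, put $K=\lfloor(n')^{1/(2r+d)}/(e^{2r}C_2)\rfloor$. If $c_0$ is small and $n$ is large, then $K\ge r$. Moreover,

$$(C_2K)^d\le d^{-2r}(n')^{\frac d{2r+d}},\qquad K^{-r}\le C(n')^{-\frac r{2r+d}} .\tag{5.5}$$

Take $n'=n/\log n$. Then $J(M)\le n$ and $u(M)\log d\le J(M)\log n$. So Theorem 5.1 yields the bound $Cd^{-2r/p}(n/\log n)^{-2r/(2r+d)}$, as claimed in Theorem 5.2.

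For Theorem 5.3 we take $n'=n$ and use a covering argument in the manner of [13]. Put $A=d^{r-r/p}$ and $N(t)=\prod_{i=1}^d(1+t/i)$, and note that $N(s)=\binom{s+d}d\le(C_2K)^d$. The polynomial $N(t)-1$ has nonnegative coefficients and no constant term. So the shell $\{k:s2^{-j-1}<|k|\le s2^{-j}\}$, $j\ge0$, has at most $2^{-j}N(s)$ elements.

By Lemma 3.1 and the bound $\|w_0\|_2\le L$, the part of $w_0$ in this shell has norm at most $CA2^{jr}s^{-r}$. We cover the corresponding Euclidean ball to accuracy $A2^{-j}s^{-r}$, and the constant coefficient to accuracy $s^{-r}$. Dropping the terms with $|k|>s$, we obtain a $CAs^{-r}$-net for $\mathcal F_p^r$ whose log-cardinality is at most

$$C\sum_{j\ge0}(j+1)2^{-j}N(s)+C\log(2s)\le CN(s).$$

Apply Lemma 5.5 to the uniform prior on this net, partitioned into points. By (5.2) and (5.5), the posterior risk is at most $C\rho_p^2$. By convexity of $h^2$, the same bound holds for the estimator $\hat P=\int P_w\,d\Pi_n(w)$.

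#### 5.5.2. The case $d>c_0\log n$

Now $n^{-r/(2r+d)}$ and $(\log n)^{r/(2r+d)}$ lie between positive constants. So it suffices to bound the posterior risk by $C\rho_p^2$, and the posterior mean then serves as $\hat P$. For $p=\infty$ there is nothing to prove.

Let $p=1$. We have $\rho_1\ge c(\log n)^{-r}$, and we may assume that $\rho_1<1$. Apply Theorem 3.5(ii) with

$$s=\lfloor\log n/(2C_1)\rfloor,\qquad u=\lceil\rho_1^{-2}\rceil .$$

Then $\|g-w_0\|_2\le C\rho_1$. Also $J(M)+\|g\|_M^2\le C\sqrt n(\log n)^{2r^2}$, so the corresponding terms in Theorem 5.1 are at most $C\rho_1^2$. Finally $\rho_1^4\ge\log_+(d/n)/n$, and hence

$$\frac{u\log d}n\le\frac{2(\log n+\log_+(d/n))}{n\rho_1^2}\le C\rho_1^2 .$$

Let $p=2$. Put $\ell=\log(e+d/\log n)$ and $s=\lfloor\kappa\log n/\ell\rfloor$, for a small constant $\kappa<1$. If $s<r$, then $\rho_2\ge c$ and we are done. Otherwise $\log d\le2\log n$, and Theorem 3.5(i) gives $\|g-w_0\|_2\le Cs^{-r/2}\le C\rho_2$. Since $s\log(e+d/s)$ increases with $s$, it also gives

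$$\log\big(J(M)+\|g\|_M^2\big)\le Cs\log(e+d/s)\le C\kappa\big(2+\log(1/\kappa)\big)\log n .$$

For small $\kappa$ this is at most $\frac12\log n$, and Theorem 5.1 completes the proof. □

### 5.6. Proof of the lower bounds

#### 5.6.1. Reduction to separated families

Suppose that $\mathcal G\subset\mathcal F_p^r$ is a finite family whose mutual $L^2$-distances lie between $\delta$ and $5b\delta$. We claim that the minimax risk is at least $c\delta^2$ if

$$\log|\mathcal G|\ge C_3(1+n\delta^2)\tag{5.6}$$

for a sufficiently large constant $C_3$.

Indeed, the values of $z$ on $\mathcal G$ lie in an interval of length $C\delta$. By the pigeonhole principle and (5.3), a fixed fraction of $\mathcal G$ is $c\delta$-separated in Hellinger distance. By (5.2), the divergences between the laws of the samples are at most $Cn\delta^2$. Fano's lemma proves the claim.

#### 5.6.2. A random partition of unity

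**Lemma 5.6.** *Let $K\ge25b^2$ be an integer and $N=(K/(25b^2))^d$. There are $\lfloor e^{cN}\rfloor$ smooth functions $f$ on $[0,1]^d$, at mutual $L^2(\nu)$-distance at least $1/2$, such that $\|f\|_\infty\le1$ and $\|D^\alpha f\|_\infty\le CK^r$ for all $|\alpha|=r$.*

*Proof.* For $j\in\{1,\dots,K\}^d$ define

$$\omega_j(x)=\prod_{i=1}^d\cosh^{-2}(Kx_i-j_i),\qquad\beta_j=\frac{\omega_j}{\sum_l\omega_l}.$$

The function $\beta_j$ is a product over the coordinates. In each factor the denominator is at least $\cosh^{-2}(1)$. Since $\int_{\mathbb R}1/\cosh=\pi$ and $\pi\cosh(1)<5$, we have $\int\beta_j^{1/2}d\nu\le(5b/K)^d$. Therefore

$$\sum_j\Big(\int\beta_j^{1/2}\,d\nu\Big)^2\le1/N.\tag{5.7}$$

Let the $\xi_j$ be independent standard normal variables, and put

$$\varphi_j=\frac{\omega_j^2\xi_j^{-2}}{\sum_l\omega_l^2\xi_l^{-2}}=\frac{\beta_j^2\xi_j^{-2}}{\sum_l\beta_l^2\xi_l^{-2}} .$$

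*Smoothness.* A derivative of order at most $r$ acts on at most $r$ factors of $\omega_j^2$. Hence $|D^\alpha(\omega_j^2)|\le CK^{|\alpha|}\omega_j^2$ for $|\alpha|\le r$. If $|t_j|\le1$, then $f=\sum t_j\varphi_j$ has the form $F/G$ with $G=\sum_l\omega_l^2\xi_l^{-2}$, where $|F|\le G$ and $|D^\alpha F|,|D^\alpha G|\le CK^{|\alpha|}G$. Applying Leibniz's rule to $fG=F$, we find by induction that $|D^\alpha f|\le CK^{|\alpha|}$ for $|\alpha|\le r$. This holds for every realization of the $\xi_j$.

*Moments.* The variables $\xi_l^{-2}$ are stable of index $1/2$. That is, for $c_l\ge0$ the sum $\sum c_l^2\xi_l^{-2}$ has the law of $(\sum c_l)^2\xi^{-2}$. Fix $x$, and write $\beta=\beta_j(x)$ and $\lambda=\beta/(1-\beta)$. Then $\varphi_j(x)$ has the law of $\lambda^2/(\lambda^2+Y^2)$, where $Y$ is standard Cauchy. The identity $\mathbb E(\lambda^2+Y^2)^{-1}=1/(\lambda(1+\lambda))$ and its derivative in $\lambda$ give

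$$\mathbb E\varphi_j(x)^2=\tfrac12\beta(1+\beta)\in[\beta/2,\beta].$$

It follows that $\mathbb E\sum_j\|\varphi_j\|_2^2\ge1/2$. With $v_j=\int\varphi_j\,d\nu$, Minkowski's inequality and (5.7) also give $\mathbb E\sum_jv_j^2\le1/N$.

*Selection.* Let $\mathcal J=\{j:v_j\le4/N\}$. Then

$$\sum_{j\notin\mathcal J}\|\varphi_j\|_2^2\le\sum_{j\notin\mathcal J}v_j\le\frac N4\sum_jv_j^2,$$

and the right side has mean at most $1/4$. So we can fix a realization for which the Gram matrix $\Gamma$ of $(\varphi_j)_{j\in\mathcal J}$ has trace between $1/4$ and $1$. Since $(\sum t_j\varphi_j)^2\le\sum t_j^2\varphi_j$, its operator norm is at most $4/N$. Its squared Frobenius norm is therefore at most $4/N$ as well.

*Separation.* Let $\zeta$ be the difference of two independent uniform sign vectors indexed by $\mathcal J$. The squared distance between the corresponding functions $\sum_{j\in\mathcal J}\pm\varphi_j$ is $\zeta^T\Gamma\zeta$. It has mean $2\operatorname{tr}\Gamma\ge1/2$. The Hanson–Wright inequality [18] bounds the probability of a deviation $t$ from the mean by $2\exp(-c\min(t^2/\|\Gamma\|_F^2,\ t/\|\Gamma\|))$. Thus $\mathbb P(\zeta^T\Gamma\zeta<1/4)\le2e^{-c'N}$. By a union bound, $\lfloor e^{c'N/2}\rfloor$ independent sign vectors give the required family with positive probability. □

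We apply the lemma to the first $d'=d\wedge\lceil\log n\rceil$ variables, with $K=\lceil25b^2C_4n^{1/(2r+d')}\rceil$ and $C_4\ge1$. Then $N\ge C_4n^{d'/(2r+d')}$. We multiply the functions by $A=c(d')^{-r/p}K^{-r}$, with $c\le1$ so small that they belong to $\mathcal F_p^r$. As $nA^2\le n^{d'/(2r+d')}$, condition (5.6) holds with $\delta=A/2$ if $C_4$ is large.

If $d'<d$, then $n^{-r/(2r+d')}\ge e^{-r}$. So in all cases the square root of the minimax risk is at least

$$c(d\wedge\log n)^{-r/p}\,n^{-\frac r{2r+d}} .$$

This settles $p=\infty$. It also settles $p=1$ for $d<4n$, $p=2$ for $d\le e^4\log n$, and all cases in which $n$ is bounded. We assume from now on that $n$ is large.

#### 5.6.3. The case $p=1$ and $d\ge4n$

The second term of (1.2) is the familiar rate for linear regression over an $\ell^1$-ball, cf. [17]. Put $u=\lceil(n/\log(d/n))^{1/2}\rceil$, so that $u\le n\le d/4$. By [14, Lemma 4.10] there are at least $\exp(cu\log(d/u))$ sets $U\subset\{1,\dots,d\}$ of size $u$ whose symmetric differences have at least $u/2$ elements. Consider

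$$f_U(x)=\frac Au\sum_{i\in U}\Big(x_i-\int t\,d\nu_i(t)\Big),\qquad A\le L/2 .$$

These functions lie in $\mathcal F_1^r$. The variances of the $\nu_i$ lie in $[1/(12b),1/4]$, so the mutual distances are between $\delta=A(24bu)^{-1/2}$ and $5b\delta$. We have $n\delta^2\le A^2u\log(d/n)$ and $u\log(d/u)\ge u\log(d/n)\ge\sqrt n$. Hence (5.6) holds if $A$ is a small constant. The resulting lower bound $cu^{-1/2}$ has the order of the second term of (1.2).

#### 5.6.4. The case $p=2$ and $d>e^4\log n$

Here $\nu$ is uniform. Let $j=\lceil2\log n/\log(d/\log n)\rceil$. Then $j\le\log n$ and $N=\binom dj\ge(d/j)^j\ge n^2$. For independent uniform signs $t_S$, put

$$F(x)=\sqrt{2/N}\sum_{|S|=j}t_S\cos\Big(2\pi\sum_{i\in S}x_i\Big),\qquad Q=\sum_{\ell\ge0}(2\lambda)^{-2\ell}|\nabla^\ell F|^2 .$$

Here $\lambda=2\pi\sqrt j$, and $|\nabla^\ell F|$ is the Euclidean norm of the full tensor of $\ell$th derivatives. The series and its derivatives converge uniformly, because $|\nabla^\ell F|\le\sqrt{2N}\lambda^\ell$. At every point $\mathbb E|\nabla^\ell F|^2\le2\lambda^{2\ell}$, so $\mathbb EQ\le3$. Also $\mathbb EF^4\le12$.

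We have $Q=|V|^2$ for the Hilbert space valued function $V=((2\lambda)^{-\ell}\nabla^\ell F)_{\ell\ge0}$. Shifting the index shows that $|\nabla^\ell V|\le(2\lambda)^\ell|V|$. Consequently

$$|\nabla^\ell F|\le(2\lambda)^\ell Q^{1/2},\qquad|\nabla^\ell Q|\le(4\lambda)^\ell Q.$$

Define $f=F/(1+\eta Q)$ with $\eta=192^{-2}$. Leibniz's rule, applied to $f(1+\eta Q)=F$, gives $|\nabla^\ell f|\le C\lambda^\ell$ for $0\le\ell\le r$, for every choice of signs. Furthermore $(f-F)^2\le F^2(\eta Q)^{1/2}$. By the Cauchy–Schwarz inequality, $\mathbb E\|f-F\|_2^2\le6\sqrt\eta=1/32$.

Thus at least half of the sign vectors satisfy $\|f-F\|_2\le1/4$. A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all sign vectors. So we can greedily select $e^{N/8}/2$ of these vectors at mutual Hamming distance at least $N/4$. By orthogonality the corresponding functions $F$ are at distances between $1$ and $2$. The functions $f$ are then at distances between $1/2$ and $5/2$.

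After multiplication by $cj^{-r/2}$ they belong to $\mathcal F_2^r$, and (5.6) holds because $N\ge n^2$. Since $j^{-r/2}\ge c\rho_2$, the proof of Theorem 5.3 is complete. □
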